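# Exact Bayesian Inference in One Pass with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact subsampling algorithms read few observations per step, but they keep all $n$ observations in storage. Outside exponential families this looks unavoidable, since there is no sufficient statistic of fixed dimension. We show that it can be avoided. For smooth regular models, which may be misspecified and need not be log-concave, we give a one-pass algorithm that stores $O(\log n)$ bits and, on average, less than one raw observation from the entire infinite stream. For almost every stream there is a $c>0$ such that, at any time $n$ and for any $m\le cn$, the algorithm returns $m$ exactly independent draws from the exact posterior. Its expected work is constant per observation and per draw. We also prove a converse of Pitman–Koopman–Darmois type: unless the model is an exponential family, bounded memory can eventually support a prescribed number $m_n$ of exact draws if and only if $m_n=o(n)$. The memory bound extends to posteriors with non-Gaussian limits.

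## 1 Introduction

Observations $y_1,y_2,\dots$ arrive one at a time, and after $n$ of them we wish to sample from

$$\pi_n(\theta)\propto p(\theta)\prod_{t=1}^n p(y_t\mid\theta),\qquad \theta\in\mathbb R^d .$$

In an exponential family we can update a sufficient statistic and discard each observation. By the Pitman–Koopman–Darmois theorem (Darmois, 1935; Koopman, 1936; Pitman, 1936), no other smooth model with fixed support has such a statistic. Existing methods for other models accordingly give up either exactness or bounded storage.

Methods of the first kind include recursive Gaussian and variational approximations (Opper, 1998; Broderick et al., 2013), polynomial approximate sufficient statistics (Huggins et al., 2017), and coresets (see Campbell, 2024). Lee, Choi and Chae (2025) show that a Gaussian approximation updated on sufficiently large batches has vanishing total variation error. That log-likelihood derivatives near the mode are asymptotically sufficient is classical (Fisher, 1925; Michel, 1978), and Hayashi and Tan (2018) determine the memory needed for approximate sufficiency. These results concern approximations to the posterior or to the experiment.

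Methods of the second kind reduce how often the data are read. They include Firefly Monte Carlo (Maclaurin and Adams, 2014), Zig-Zag (Bierkens et al., 2019), the Scalable Metropolis–Hastings (SMH) kernel of Cornish et al. (2019), and later exact kernels (Zhang et al., 2020; Prado et al., 2024). With control variates of order $k$, SMH reads $O(n^{(1-k)/2})$ observations per step. However, any observation may be requested, so all must be kept. The online samplers of Chopin (2002) and Lee, Mangoubi and Vishnoi (2019) also keep the past data.

We show that exactness and bounded storage are compatible, because *sampling* from a posterior takes less information than *evaluating* it. Our sampler chooses a finite random set of time indices before the stream begins. It keeps the observations at those times and one running quartic polynomial. From these it produces order $n$ exact independent draws at time $n$ (Theorem 3.1). Outside exponential families this order cannot be improved (Theorem 4.1). The same storage bound holds for suitably contracting non-Gaussian posteriors, with the number of draws governed by the posterior variance (Theorem 5.1).

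Our starting point is the decreasing cost of SMH. If observation $t$ is expanded around an estimate available at time $t$, the Taylor remainders are summable over the whole stream. A subsample that corrects them should therefore be finite. Two obstacles remain. First, the subsample must be fixed in advance, whereas rejection sampling needs an unpredictable number of subsamples. Second, one finite subsample must serve a growing number of independent draws. We handle the first with a Bernoulli factory. For the second we accept or reject all $m$ draws together, so that their first-order errors largely cancel.

Proofs and examples are in the Supplement, which begins with our notation.

## 2 Rejection Sampling with Precommitted Subsamples

We begin with a generic unnormalised target

$$\gamma(x)=\exp\Big(-\Phi(x)-\sum_{t=0}^n R_t(x)\Big).$$

The functions $\Phi$ and $R_0$ are always available, while evaluating $R_t$ for $t\ge1$ requires observation $t$. We set $R_t=0$ for $t>n$.

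### 2.1 Tickets and Trials

Fix an integer $d\ge1$ and $\varepsilon\in(0,1]$. Let

$$q=\frac{\varepsilon}{40d},\qquad \psi_t=(t+1)^{-1/10}-(t+2)^{-1/10}\quad(t\ge0),$$

so that $\psi$ is a probability distribution. Suppose we have a set $\mathcal B$, a function $V\ge0$, and an integrable proposal $G>0$, none of which requires an observation, such that

$$|R_t|\le q\psi_tV/2\quad\text{on }\mathcal B\text{ for all }t, \tag{1}$$

$$G\ge e^{-\Phi+V}\quad\text{on }\mathcal B, \tag{2}$$

$$s:=\frac{\int_{\mathcal B}e^{-\Phi-qV/2}}{\int G}\ge\frac1{4d}, \tag{3}$$

$$\gamma\le qn^{-2}G\quad\text{outside }\mathcal B. \tag{4}$$

Condition (1) is a separable bound of the kind used by Cornish et al. (2019), with weights that depend on neither $n$ nor the data.

A *ticket* is a tuple $\zeta=(\tau,N,t_1,\dots,t_N)$ of nonnegative integers, generated independently according to

$$\mathbb P(\tau\ge k)=q/k^2\ \ (k\ge1),\qquad \mathbb P(N=k)=(1-q)q^k,\qquad t_i\sim\psi .$$

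It requests observations $1,\dots,\tau$ and those with indices $t_i\ge1$. It is *blank* if $\tau=N=0$. A *trial* with ticket $\zeta$ draws $x$ from $G/\int G$ and accepts it with probability $1\wedge\alpha_\zeta(x)$, where

$$\alpha_\zeta=
\begin{cases}
\dfrac{e^{-\Phi-qV/2}}{G\,N!}\displaystyle\prod_{i=1}^N\Big(\frac V2-\frac{R_{t_i}}{q\psi_{t_i}}\Big)&\text{on }\mathcal B,\\[3mm]
\mathbb I(\tau\ge n)\,\dfrac{(1-q)n^2\gamma}{qG}&\text{outside }\mathcal B .
\end{cases} \tag{5}$$

A trial uses only the observations that its ticket requests. The first line of (5) is a generalised Poisson estimator (Wagner, 1987; Fearnhead et al., 2008). The second uses the familiar device of restoring exactness through a rare expensive branch (Devroye, 1986; Göbel et al., 2024).

### 2.2 Fixing the Tickets in Advance

We cannot draw further tickets after a rejection, since the observations they request will have been discarded. We therefore arrange that one ticket is known in advance to succeed. A blank trial succeeds with the unknown probability $s$ in (3). Put $s_0=1/(8d)$.

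> **Algorithm 1.**
>
> *Setup, before any data arrive.* Draw independent tickets, and *mark* each blank one with probability $s_0$. Stop at the first marked ticket. Let $I$ be the set of all indices requested by these tickets.
>
> *Sampling.* Go through the tickets in order.
> 1. If the ticket is not blank, run its trial. Return the proposal if it is accepted, and otherwise move on.
> 2. If it is marked, repeat blank trials until one accepts, and return that proposal.
> 3. If it is blank and unmarked, move on with probability $(1-s)/(1-s_0)$. Otherwise proceed as for a marked ticket.

Step 3 does not require the value of $s$. Huber (2016, Theorem 1) gives an algorithm that, for known $C>1$ and $\delta\in(0,1)$ and any unknown $w$ with $Cw\le1-\delta$, turns Bernoulli$(w)$ variables into one Bernoulli$(Cw)$ variable. It uses at most $9.5C/\delta$ of them on average. We apply it to the failure indicators of fresh blank trials, with $C=1/(1-s_0)$ and $\delta=s_0$.

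**Proposition 2.1.** *We have $\mathbb E|I|<\varepsilon$. Under (1)–(3), Algorithm 1 uses on average $O(d^2)$ proposals and fewer than $\varepsilon$ evaluations of the functions $R_t$, $t\ge1$. If (4) also holds, its output has density $\gamma/\int\gamma$.*

## 3 Bounded-Memory Sampling for Bayesian Data Streams

### 3.1 Setting

Write $U(\theta;y)=-\log p(y\mid\theta)$, $U_t=U(\cdot\,;y_t)$, and $U_0=-\log p$. We assume the prior is proper and can be sampled, and that $U_0$ is $C^2$ with a known bound $\sup\|\nabla^2U_0\|\le\overline U_0$. We assume $U(\cdot\,;y)$ is finite and $C^5$. As in SMH, the user supplies derivative bounds, here a function $\overline U\ge1$ with

$$\sup_\theta\|\nabla^5U(\theta;y)\|\le\overline U(y),\qquad \|\nabla^iU(0;y)\|\le\overline U(y)\quad(1\le i\le4). \tag{6}$$

A data-generating distribution $P_0$ is *regular* if the following hold for i.i.d. $Y_t\sim P_0$.

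- **(R1)** $\mathbb E\,\overline U(Y)^4<\infty$.
- **(R2)** The risk $\mathcal L(\theta)=\mathbb E[U(\theta;Y)-U(0;Y)]$ has a unique minimiser $\theta^*$, and $\nabla^2\mathcal L(\theta^*)\succ0$.
- **(R3)** For each $\delta>0$, almost surely
$$\liminf_n\inf_{\|\theta-\theta^*\|\ge\delta}\frac1n\sum_{t=1}^n\big(U_t(\theta)-U_t(\theta^*)\big)>0 .$$

Condition (R3) is the usual separation condition for consistency. It follows from (R1) and (R2) when $U$ is convex in $\theta$.

A *one-pass sampler* has a random seed that is independent of the data. Its state at time $t$ consists of a bit string $b_t$ and a subset of the indexed observations seen so far. The next state is a measurable function of the seed, the time, the current state, and the next observation. A discarded observation cannot be stored again. On a query $(n,m)$ the sampler uses its state at time $n$, its seed, and fresh randomness, and either returns $m$ points or declines.

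The sampler has *bounded memory* if, under every i.i.d. law satisfying (R1), both the number of stored observations and $|b_t|/\log_2(t+1)$ are almost surely bounded in $t$. Thus $b_t$ occupies a bounded number of machine words, and cannot conceal the data in the digits of a real number.

The sampler is *exact at $(n,m)$* on a given stream if, with that stream held fixed, its output has law $\pi_n^{\otimes m}$. The law is over the seed and the fresh randomness. Within an update or a query we allow exact real arithmetic. We count arithmetic operations, standard random draws, and evaluations of the model and its derivatives at unit cost.

### 3.2 Running Control Variates

Let $a=9/20$. Epoch $j\ge0$ consists of the times $2^j\le t<2^{j+1}$. It has an expansion point $c_j$ computed from earlier data, with $c_0=0$, and we write $c(t)=c_j$ during that epoch. Lemma D.1 constructs these points in bounded memory so that $\|c_j-\theta^*\|=O(2^{-aj})$ almost surely.

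When $y_t$ arrives, form the fourth-order Taylor polynomial of $U_t$ at $c(t)$. Express it in monomials of $\theta$, drop the constant, and round each coefficient to a multiple of $4^{-j}$. Call the result $\widehat U_t$. We store

$$\widehat U=\sum_{t=1}^n\widehat U_t,\qquad
\Lambda=\Big\lceil\max_{t\le n}t^{-1/4}\overline U(y_t)\ \vee\max_{1\le j\le\log_2n}2^{aj}\|c_j-c_{j-1}\|\Big\rceil .$$

If $t\in I$, we also store $y_t$ and $c(t)$.

On a query, take two Newton steps for $\widehat U$ from $c(n)$. Call the result $\hat\theta$, and put $H=\nabla^2\widehat U(\hat\theta)$. Let $\kappa$ be the least integer, no smaller than $\max(1/q,\Lambda,\overline U_0)$, such that

$$\begin{gathered}
\|\hat\theta-c(n)\|\le\kappa n^{-a},\qquad \|\nabla\widehat U(\hat\theta)\|\le\kappa,\qquad H\succeq(n/\kappa)I_d,\\
\|\nabla^i\widehat U(\hat\theta)\|\le\kappa n\ \ (i=2,3,4),\qquad |U_0(\hat\theta)|+\|\nabla U_0(\hat\theta)\|\le\kappa .
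\end{gathered} \tag{7}$$

Set $\kappa=\infty$ if there is no such integer or a Newton step is undefined. The sampler declines if $m>n\kappa^{-C_3}$. Here and below, $C_1,C_2,C_3$ are absolute constants.

### 3.3 Choice of Proposal

Write $\theta=\hat\theta+u$ and define

$$\begin{aligned}
F(u)&=\widehat U(\hat\theta+u)-\widehat U(\hat\theta)-\nabla\widehat U(\hat\theta)^\top u,\\
r_0(u)&=U_0(\hat\theta+u)-U_0(\hat\theta)+\nabla\widehat U(\hat\theta)^\top u,\\
r_t(u)&=(U_t-\widehat U_t)(\hat\theta+u)-(U_t-\widehat U_t)(\hat\theta)\qquad(1\le t\le n).
\end{aligned}$$

Then $f=\exp(-F-\sum_{t=0}^nr_t)$ is proportional to $\pi_n(\hat\theta+\cdot)$. Let $B$ be the closed ball of radius $\rho=n^{-a}$ about $0$, and let $K=\kappa^{C_1}$. We apply Section 2 to the whole batch $x=(u_1,\dots,u_m)$, with $\mathcal B=B^m$ and

$$\Phi(x)=\sum_jF(u_j),\qquad R_t(x)=\sum_jr_t(u_j),\qquad V(x)=K\Big(\Big\|\sum_ju_j\Big\|_\infty+\sum_j\|u_j\|^2\Big). \tag{8}$$

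The cancellation in $\sum_ju_j$ makes $V$ typically of order $\sqrt{m/n}$. Bounding each draw separately would give $m/\sqrt n$.

To satisfy (2) we must dominate exponential tilts of the batch. Tilts have different unknown normalising constants, so we use translations, which all have the same one. Put $L=\kappa^{C_2}$ and $Z_H=(2\pi)^{d/2}(\det H)^{-1/2}$. For each signed coordinate vector $\sigma\in\{\pm e_1,\dots,\pm e_d\}$, let $h_\sigma=KH^{-1}\sigma$, and define

$$\begin{aligned}
g(v)&=\mathbb I(\|v\|\le2\rho)\exp\big(-F(v)+L\|v\|^2+L/n\big),\\
g_\sigma(u)&=g(u-h_\sigma)+n^{-1}Z_H\,p(\hat\theta+u),\\
G(x)&=\sum_\sigma\prod_{j=1}^mg_\sigma(u_j).
\end{aligned} \tag{9}$$

To sample from $G$, choose $\sigma$ uniformly and draw the $u_j$ independently from the density proportional to $g_\sigma$. The sampler runs Algorithm 1 and returns $\hat\theta+u_1,\dots,\hat\theta+u_m$.

### 3.4 Performance

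Our first guarantee is nonasymptotic and makes no assumption about how the data were generated.

**Proposition 3.1.** *There are absolute constants $C_1,C_2,C_3$ for which the following holds on every stream whenever $1\le m\le n\kappa^{-C_3}$. Conditions (1)–(3) hold, and $G$ can be sampled and evaluated in $m\,\mathrm{poly}(d)$ expected operations. Condition (4) holds provided*

$$\sum_{t=1}^n\big(U_t(\hat\theta+u)-U_t(\hat\theta)\big)\ge\frac{n^{1/10}}{8\kappa}\qquad\text{for all }u\notin B. \tag{10}$$

*If each $U_t$, $t\ge1$, is convex, then (10) holds.*

For regular data, $\kappa$ is eventually bounded and (10) eventually holds. This gives our main result.

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$, the sampler above has the following properties.*

1. *It has bounded memory. The expected number of observations that it ever stores is less than $\varepsilon$.*
2. *An update takes $\mathrm{poly}(d)$ operations, and a query takes $m\,\mathrm{poly}(d)$ expected operations.*
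3. *If $P_0$ is regular, then for almost every stream there is a $c>0$ such that the sampler is exact at $(n,m)$ for all $n$ and all $1\le m\le cn$.*
4. *If the likelihood is log-concave in $\theta$, then on every stream the sampler is exact whenever it does not decline. Whether it declines depends only on the data and $m$.*

The sampler needs no knowledge of $P_0$, of the length of the stream, or of the query. For every $n$ and $m$ covered by the theorem, the total variation error of the entire batch is zero.

The independence is within a query. Separate queries share tickets, so their answers are each exact but may be dependent. A query uses workspace proportional to its output. We have not optimised $C_3$, and make no claim about practical performance at moderate $n$.

## 4 Limits of Bounded Memory

Theorem 3.1 restricts $m$ to order $n$, and its constant depends on the stream. We now show that both restrictions are necessary for every bounded-memory sampler, however much computation it uses.

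Write $P_\theta$ for the law with density $p(\cdot\mid\theta)$. Let $O$ be an open ball with centre $\theta_0$ such that $P_\theta$ is regular for every $\theta\in O$. The model is an *exponential family on $O$* if the functions $U(\theta;\cdot)-U(\theta_0;\cdot)$, $\theta\in O$, span a finite-dimensional space modulo null sets. This includes curved exponential families.

**Theorem 4.1.** *Suppose a bounded-memory one-pass sampler satisfies either of the following conditions.*

1. *There is a deterministic sequence $m_n$ with $\limsup m_n/n>0$ such that, for every $\theta\in O$ and $P_\theta$-almost every stream, the sampler is exact at $(n,m_n)$ for all large $n$.*
2. *There is a deterministic $n_0$ such that, for $P_{\theta_0}$-almost every stream, the sampler is exact at $(n,1)$ for all $n\ge n_0$.*

*Then the model is an exponential family on $O$.*

**Corollary 4.1.** *Suppose the model is not an exponential family on $O$, and let $m_n\ge1$ be deterministic. There is a bounded-memory one-pass sampler that is almost surely eventually exact at $(n,m_n)$, under every $P_\theta$ with $\theta\in O$, if and only if $m_n=o(n)$.*

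To prove Theorem 4.1, we continue the stream with simulated data that move the posterior to a chosen $\theta$. The returned draws then reveal the score of the earlier data at $\theta$. Outside exponential families there are infinitely many linearly independent scores, and a bounded number of words cannot record them all.

For condition 1 the proof needs only that the total variation error tends to zero almost surely. Relaxing exactness to asymptotic accuracy therefore does not change the threshold in Corollary 4.1.

## 5 Beyond Gaussian Concentration

Cornish et al. (2019) note that control variate methods work best where a Gaussian approximation is already accurate. We used the Gaussian shape to construct a fast proposal, but the memory bound does not depend on it.

**Theorem 5.1.** *Fix any $a\in(0,1/2)$ and an integer $k\ge1+4/a$. Assume (6) with $k+1$ and $k$ in place of $5$ and $4$, and assume (R1). Suppose expansion points with $O(j)$ bits in epoch $j$ are computed from the data in bounded memory. Suppose also that, for some $\theta^*$, almost surely*

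$$\|c(n)-\theta^*\|=O(n^{-a}),\qquad \pi_n\big(\|\theta-c(n)\|>n^{-a}\big)\le n^{-4}\quad\text{for all large }n .$$

*Let $v_n$ be the trace of the posterior covariance. There is a bounded-memory one-pass sampler, storing fewer than $\varepsilon$ observations on average, with the following property. For almost every stream there is a $c>0$ such that it is exact at $(n,m)$ whenever $1\le m\le c\min(n,1/v_n)$.*

Queries to this sampler involve exact integration, and we do not bound their running time. Section G gives an overfitted mixture whose posterior stays non-Gaussian, and for which the theorem gives order $\sqrt n$ exact draws.

---

# Supplementary Material

## A Guide to Notation

For a vector, matrix, or tensor, $\|\cdot\|$ is the Euclidean norm of its entries. We write $\wedge$ for a minimum, $\vee$ for a maximum, and $z_+=z\vee0$. The notation $X=O_P(b)$ means that $X/b$ is tight.

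By (6) and Taylor's theorem, $|U(\theta;y)-U(0;y)|$ and $\|\nabla^iU(\theta;y)\|$, $1\le i\le5$, are at most $\overline U(y)(1+\|\theta\|)^5$. Under (R1), we may therefore differentiate $\mathcal L$ under the expectation. The strong law holds uniformly on compact sets for $U(\theta;Y)-U(0;Y)$ and its first two derivatives. By Borel–Cantelli, $\overline U(Y_t)=o(t^{1/4})$ almost surely.

## B Precommitted Rejection Sampling

**Proof of Proposition 2.1.** On $\mathcal B$, each factor of the product in (5) lies in $[0,V]$ by (1). Hence (2) gives $0\le\alpha_\zeta\le e^{-V}V^N/N!\le1$. Outside $\mathcal B$, condition (4) gives $\alpha_\zeta\le1$.

Put $R=\sum_tR_t$. Averaging over the ticket gives, on $\mathcal B$,

$$\mathbb E\alpha_\zeta=\frac{e^{-\Phi-qV/2}}G\sum_{k\ge0}(1-q)\frac{(qV/2-R)^k}{k!}=(1-q)\frac\gamma G .$$

The same identity holds outside $\mathcal B$ because $\mathbb P(\tau\ge n)=q/n^2$. So if ordinary trials are run with an infinite sequence of independent tickets, the first accepted proposal has density $\gamma/\int\gamma$.

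Now give this infinite sequence independent marks, and process it by the rules of Algorithm 1. The Bernoulli factory applies, since $s\ge2s_0$ implies $(1-s)/(1-s_0)\le1-s_0$. Averaging over its mark, a blank ticket is passed over with probability

$$(1-s_0)\frac{1-s}{1-s_0}=1-s .$$

Otherwise it returns a draw from the law of a blank trial conditioned on acceptance. The rounds are thus independent, and each has the same outcome distribution as an ordinary trial. The output law is unchanged. The procedure never passes a marked ticket, so later tickets need not be drawn.

The expected number of tickets drawn is $8d/(1-q)^2\le9d$. Each has $\mathbb E(\tau+N)=q\pi^2/6+q/(1-q)\le3q$. By Wald's identity, the sum of $\tau+N$ over these tickets has mean at most $27dq<\varepsilon$. This sum bounds both $|I|$ and the number of evaluations of $R_t$ with $t\ge1$. Each round uses $O(d)$ proposals on average, by Huber's bound and $1/s\le4d$. These cost bounds do not use (4). ∎

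## C Bounds for the Proposal

We prove Proposition 3.1. In this section, $x\lesssim y$ means $x\le\kappa^Cy$ for an absolute constant $C$. The constant may depend on $C_1$ and $C_2$ once they have been chosen, but never on $C_3$. Since $\kappa\ge40d$, this notation absorbs numerical constants and fixed powers of $d$ and $1/q$.

We choose $C_3$ last. Since $n\ge n/m\ge\kappa^{C_3}$, any quantity that is $\lesssim(m/n)^\delta$ for an absolute $\delta>0$ can then be made smaller than any required absolute constant.

**Lemma C.1.** *For $0\le t\le n$, we have $\|\nabla r_t(0)\|+\sup_B\|\nabla^2r_t\|\lesssim\psi_t$. Consequently, for a suitable $C_1$, condition (1) holds for every finite list of points in $B$, with $R_t$ and $V$ defined by (8).*

*Proof.* The case $t=0$ follows from (7). Let $t\ge1$. Summing the increments of the expansion points gives $\|c(t)-c(n)\|\le4\Lambda t^{-a}$. For $u\in B$ it follows that

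$$\|\hat\theta+u-c(t)\|\lesssim t^{-a},\qquad \|\hat\theta+u\|\lesssim1 .$$

Before rounding, the Taylor remainder therefore has Hessian norm $\lesssim\overline U(y_t)t^{-3a}\lesssim t^{-11/10}$, and gradient norm $\lesssim t^{1/4-4a}\le t^{-11/10}$. Rounding changes each coefficient by at most $4t^{-2}$, and so changes these derivatives by $\lesssim t^{-2}$. Since $\psi_t\ge(t+2)^{-11/10}/10$, the first claim follows. For the second, use $r_t(0)=0$ to write

$$\Big|\sum_jr_t(u_j)\Big|\le\sqrt d\,\|\nabla r_t(0)\|\,\Big\|\sum_ju_j\Big\|_\infty+\frac12\sup_B\|\nabla^2r_t\|\sum_j\|u_j\|^2 .\qquad∎$$

The polynomial $F$ has degree at most four. By (7), for $\|v\|\le2\rho$,

$$\big|F(v)-\tfrac12v^\top Hv\big|\lesssim n\|v\|^3,\qquad\|\nabla F(v)-Hv\|\lesssim n\|v\|^2,\qquad\|\nabla^2F(v)\|\lesssim n. \tag{C.1}$$

**Lemma C.2.** *For a suitable $C_2$, all $\sigma$, and all $u\in B$,*

$$g_\sigma(u)\ge\exp\big(-F(u)+K\sigma^\top u+K\|u\|^2\big).$$

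*In particular, (2) holds.*

*Proof.* We have $\|h_\sigma\|\lesssim1/n$, so we may assume $\|h_\sigma\|\le\rho$ and $\|h_\sigma\|^2\le1/(2n)$. Since $Hh_\sigma=K\sigma$, Taylor's theorem and (C.1) give

$$F(u-h_\sigma)\le F(u)-K\sigma^\top u+M(\|u\|^2+1/n),$$

where $M\lesssim1$ does not depend on $L$. Also $\|u-h_\sigma\|^2\ge\|u\|^2/2-1/(2n)$. Therefore

$$\log g(u-h_\sigma)\ge-F(u)+K\sigma^\top u+(L/2-M)(\|u\|^2+1/n).$$

Choose $C_2$ so that $L\ge2(M+K)$. For (2), multiply over $j$, using a $\sigma$ with $\sigma^\top\sum_ju_j=\|\sum_ju_j\|_\infty$. ∎

**Lemma C.3.** *Condition (3) holds, and the density proportional to $g_\sigma$ can be sampled in $\mathrm{poly}(d)$ expected operations.*

*Proof.* Let $\phi(v)=\exp(-v^\top Hv/2)$, $Z=\int_Be^{-F}$, and $z=\int g_\sigma$. The last integral is the same for all $\sigma$. We have $n\rho^3=n^{-7/20}$ and $L(\rho^2+1/n)\lesssim n^{-9/10}$. By (C.1), both $e^{-F}$ and $g$ therefore lie between $\phi/2$ and $2\phi$ on $\{\|v\|\le2\rho\}$.

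For $\xi\sim\mathrm{Normal}(0,H^{-1})$ and $k\le20$, we have $\mathbb E\|\xi\|^k\lesssim n^{-k/2}$. Markov's inequality with $k=20$ gives $\mathbb P(\xi\notin B)\lesssim1/n$. Hence $z\ge Z\ge Z_H/4$, and

$$z-Z\le\int_Be^{-F(v)}\big(e^{L\|v\|^2+L/n}-1\big)dv+2Z_H\,\mathbb P(\xi\notin B)+\frac{Z_H}n\lesssim\frac Zn .$$

Thus $z^m\le\frac32Z^m$.

Let $u$ have density $e^{-F}\mathbb I_B/Z$. Then $\mathbb E\|u\|^2\lesssim1/n$. By the symmetry of $B$ and $\phi$,

$$\|\mathbb Eu\|=\frac1Z\Big\|\int_Bv\,\big(e^{-F(v)}-\phi(v)\big)dv\Big\|\lesssim n\,\mathbb E\|\xi\|^4\lesssim\frac1n .$$

For $m$ independent copies, $\mathbb E\|\sum_ju_j\|^2\le m\mathbb E\|u\|^2+m^2\|\mathbb Eu\|^2\lesssim m/n$. So $\mathbb EV\lesssim\sqrt{m/n}$, and

$$\int_{\mathcal B}e^{-\Phi-qV/2}\ge Z^m(1-\mathbb EV)\ge\tfrac34Z^m .$$

Since $\int G=2dz^m\le3dZ^m$, condition (3) follows.

Finally, $g_\sigma(u)\le2\phi(u-h_\sigma)+n^{-1}Z_Hp(\hat\theta+u)$. The right side is a mixture of a Gaussian and the prior, with known weights and total mass at most $3Z_H$. Rejection sampling from it accepts with probability at least $1/12$. ∎

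**Proof of Proposition 3.1.** It remains to treat (4) and (10). Assume (10), and let $u\notin B$. By (7),

$$f(u)\le p(\hat\theta+u)\exp\Big(\kappa-\frac{n^{1/10}}{8\kappa}\Big),\qquad g_\sigma(u)\ge n^{-1}(\kappa n)^{-d/2}p(\hat\theta+u).$$

As $d,1/q\le\kappa\le n^{1/C_3}$, a large enough $C_3$ gives $f(u)\le qn^{-2}g_\sigma(u)$ for all $\sigma$.

Given $x\notin\mathcal B$, let $J=\{j:u_j\in B\}$, and choose $\sigma$ with $\sigma^\top\sum_Ju_j=\|\sum_Ju_j\|_\infty$. Lemmas C.1 and C.2 give

$$\prod_Jf(u_j)\le\exp\Big(-\sum_JF(u_j)+V(x_J)\Big)\le\prod_Jg_\sigma(u_j).$$

At least one index lies outside $J$, so (4) follows.

On the sphere $\|u\|=\rho$, the left side of (10) equals

$$F(u)+\nabla\widehat U(\hat\theta)^\top u+\sum_{t=1}^nr_t(u)\ \ge\ \frac{n\rho^2}{2\kappa}-2\ \ge\ \frac{n^{1/10}}{8\kappa}. \tag{C.2}$$

Here we used (C.1) and the fact that the last two terms on the left have absolute value $\lesssim\rho$. The same function vanishes at $u=0$. If it is convex, (C.2) extends outwards along every ray, which proves (10). ∎

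## D Almost Sure Performance

**Lemma D.1.** *Expansion points $c_j\in[-j,j]^d$, each described by $O(j)$ bits, can be computed in bounded memory with $\mathrm{poly}(d)$ operations per observation, so that $\|c_j-\theta^*\|=O(2^{-aj})$ almost surely under every regular $P_0$.*

*Proof.* In epoch $j\ge1$, let $\mathcal G_j$ be the grid of mesh $1/j$ in $[-j,j]^d$. Take $|\mathcal G_j|+j$ consecutive blocks of the epoch, each of length $\lfloor2^j/(|\mathcal G_j|+j)\rfloor$. If $j=0$ or this length is zero, set $c_{j+1}=0$.

Use one block for each grid point $\theta$ to estimate $\mathcal L(\theta)$ by an average, remembering only the best point and value so far. From the best point take $j$ Newton steps, each using the average gradient and Hessian over a new block. Round all summands and new iterates to multiples of $2^{-j}$. Skip any step that is undefined or leaves the cube. The last iterate is $c_{j+1}$. Under (R1), each stored number has $O(j)$ bits.

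Given the earlier blocks, each average has mean squared error at most $\mathrm{poly}(j)2^{-j}$, and there are $\mathrm{poly}(j)$ averages. By Chebyshev's inequality, all their errors are at most $2^{-aj}$ except with probability $\mathrm{poly}(j)2^{-j/10}$. By Borel–Cantelli, this accuracy holds for all large $j$ almost surely.

Condition (R3) and the strong law give $\inf_{\|\theta-\theta^*\|\ge\delta}\mathcal L(\theta)>\mathcal L(\theta^*)$ for each $\delta>0$. The best grid point therefore tends to $\theta^*$. For large $j$, a Newton step at a sufficiently small distance $e$ from $\theta^*$ is not skipped, and ends at distance at most

$$C(e^2+2^{-aj})\le e/2+C2^{-aj}.$$

After $j$ steps the distance is $O(2^{-aj})$. ∎

**Proof of Theorem 3.1.** Under (R1), $\Lambda$ and the coefficients of $\widehat U$ almost surely grow at most polynomially in $n$. The coefficients are multiples of $4^{-\lfloor\log_2n\rfloor}$, so each has $O(\log n)$ bits. Parts 1, 2, and 4 now follow from Propositions 2.1 and 3.1 and Lemma D.1.

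For part 3, all statements below hold almost surely. Lemma D.1 and (R1) show that $\Lambda$ and the expansion points are bounded. The coefficients of $\widehat U/n$ are then bounded by the strong law. The Taylor estimate in Lemma C.1, applied at $\theta^*$, gives

$$\nabla^i\widehat U(\theta^*)=\sum_{t=1}^n\nabla^iU_t(\theta^*)+O(1),\qquad i=1,2 .$$

Thus $\nabla^2\widehat U(\theta^*)/n\to\nabla^2\mathcal L(\theta^*)\succ0$. By the law of the iterated logarithm, $\nabla\widehat U(\theta^*)/n=O(n^{-a})$. The same bound holds at $c(n)$.

Near $\theta^*$, a Newton step for $\widehat U/n$ from a point with small gradient norm $e$ has length $O(e)$ and ends at a point with gradient norm $O(e^2)$. After two steps,

$$\|\hat\theta-c(n)\|=O(n^{-a}),\qquad\|\nabla\widehat U(\hat\theta)\|=O(n^{1-4a})=o(1).$$

So $\kappa\le\kappa_\infty$ for all large $n$, for some finite $\kappa_\infty$ depending on the stream.

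Choose a closed ball $D$ about $\theta^*$ on which $\nabla^2\mathcal L\succ0$. For large $n$, the function $\sum_{t=1}^nU_t$ is convex on $D$, and $\hat\theta+B\subset D$. By (C.2), inequality (10) then holds whenever $\hat\theta+u\in D$. Outside $D$ it follows from (R3), because $\sum_{t=1}^n(U_t(\hat\theta)-U_t(\theta^*))=o(n)$.

Let $n_1$ be a time after which both $\kappa\le\kappa_\infty$ and (10) hold. Take $c=\min(1/n_1,\kappa_\infty^{-C_3})$. If $1\le m\le cn$, then $n\ge n_1$, and Propositions 2.1 and 3.1 give exactness. ∎

## E The Converse

**Proof of Theorem 4.1.** Suppose the model is not an exponential family on $O$. Put $P=P_{\theta_0}$.

*Step 1: a random data-generating distribution.* The scores $\partial_iU(\theta;\cdot)$, $\theta\in O$, span an infinite-dimensional subspace of $L^2(P)$. Otherwise, integration along segments would place every $U(\theta;\cdot)-U(\theta_0;\cdot)$ in their finite-dimensional span. Choose scores $S_l=\partial_{i_l}U(\theta_l;\cdot)$ such that $1,S_1,S_2,\dots$ are linearly independent.

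For each $l$, the map $\varphi\mapsto(P\varphi,P(\varphi S_1),\dots,P(\varphi S_l))$ takes the bounded functions onto $\mathbb R^{l+1}$. Indeed, a nonzero vector orthogonal to its image would give a linear dependence. We can therefore choose $\varphi_l$ with

$$\|\varphi_l\|_\infty\le2^{-l-1},\qquad P\varphi_l=0,\qquad P(\varphi_lS_i)=0\ \ (i<l),\qquad P(\varphi_lS_l)\ne0 .$$

Let $\lambda_1,\lambda_2,\dots$ be independent and uniform on $[-1,1]$. Given $\lambda$, draw the stream i.i.d. from

$$P^\lambda=\Big(1+\sum_l\lambda_l\varphi_l\Big)P\le\tfrac32P .$$

Each $P^\lambda$ satisfies (R1). By bounded memory there is an integer $A$ such that, with probability at least $1/2$, the sampler holds at most $A$ observations and $A\log_2(t+1)$ bits at every time $t$.

Fix $k>12A$, and let $\mu=(P^\lambda S_1,\dots,P^\lambda S_k)$. This is an invertible triangular affine function of $(\lambda_1,\dots,\lambda_k)$. Hence $\mu$ has a bounded density on $\mathbb R^k$.

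*Step 2: the state cannot determine $\mu$ accurately.* Let $\hat\mu_t$ be any function of the state at time $t$, the seed, and independent randomness. Within the memory bound there are at most $2(t+1)^{2A}$ choices of bit string and stored index set.

Fix one such choice, and evaluate the estimator at it. The joint law of $\lambda$ and the observations at the fixed indices is at most $(3/2)^A$ times the law under which these observations are i.i.d. from $P$, independently of $\lambda$. Under the latter law the estimator is independent of $\mu$. A union bound gives

$$\mathbb P\big(\|\hat\mu_t-\mu\|\le t^{-1/6}\big)\le\tfrac12+2(t+1)^{2A}(3/2)^A\,O(t^{-k/6})=\tfrac12+o(1). \tag{E.1}$$

We will contradict this by constructing an estimator with error $O_P(t^{-1/5})$.

*Step 3: moving the posterior.* Fix $\theta\in\{\theta_1,\dots,\theta_k\}$. Continue the sampler from its state at time $t$ on simulated observations $Y_{t+1},\dots,Y_n$ drawn from $P_\theta$. For large $t$, we can choose deterministic $n$ and $m$ with

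$$n\ge t^{3/2},\qquad m\le n,\qquad n/m\le2t^{3/2},$$

such that, with probability at least $1-1/t$, the combined stream is one on which the sampler provides $m$ exact independent draws at time $n$.

To see this, note that all the $P_\theta$ are mutually absolutely continuous. Under condition 2, take $n=\lceil t^{3/2}\rceil$ and $m=1$. Under condition 1, for fixed $t$ the law of the infinite combined stream is absolutely continuous with respect to $P_\theta^{\otimes\infty}$. Take $n$ far enough along a subsequence on which $m_n/n$ is bounded below, and keep $m=m_n\wedge n$ draws. Call the draws $\vartheta_1,\dots,\vartheta_m$.

Put $r=t^{-1/5}$. We claim that all the draws lie within $r$ of $\theta$ with probability tending to one. Let $\ell_1$ and $\ell_2$ be the likelihoods of the first $t$ observations and of the simulated ones, each normalised to equal $1$ at $\theta$. Then

$$\int p\,\ell_1=\bigg[\int p(\vartheta)\prod_{i\le t}\frac{p(Y_i\mid\vartheta)}{p(Y_i\mid\theta_0)}\,d\vartheta\bigg]\prod_{i\le t}\frac{p(Y_i\mid\theta_0)}{p(Y_i\mid\theta)}\le e^{O_P(t)} .$$

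Indeed, the bracket has mean at most $(3/2)^t$, and the logarithm of the second factor is $O_P(t)$.

With probability tending to one, $-\log\ell_2$ has Hessian bounded below by a positive multiple of $n$ on a fixed ball about $\theta$. Its gradient at $\theta$ is $O_P(\sqrt n)$, and $r\sqrt n\to\infty$. Using (R3) for $P_\theta$ outside that ball, there is a $c'>0$ such that, with probability tending to one, $\ell_2(\vartheta)\le e^{-c'nr^2}$ whenever $\|\vartheta-\theta\|>r$.

On the unit ball about $\theta$, the gradient of $\log(p\ell_1\ell_2)$ is uniformly $O_P(n)$. Integrating over the ball of radius $1/n$ gives $\int p\ell_1\ell_2\ge n^{-d}e^{-O_P(1)}$. Hence

$$m\,\pi_n(\|\vartheta-\theta\|>r)\le n^{d+1}\exp\big(O_P(t)-c'nr^2\big)\to0$$

in probability, because $nr^2\ge t^{11/10}\vee n^{11/15}$. This proves the claim.

*Step 4: recovering the score.* Let $\mathcal U=\sum_{i=0}^nU_i$. Fix a smooth compactly supported $\chi$ equal to $1$ on the unit ball about $\theta$, and put $\Psi=\chi\nabla\mathcal U-\nabla\chi$. Integration by parts gives

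$$\mathbb E_{\pi_n}\Psi=0,\qquad\mathbb E_{\pi_n}\|\Psi\|^2=\mathbb E_{\pi_n}\big[\chi^2\Delta\mathcal U+\|\nabla\chi\|^2\big]=O_P(n).$$

By Step 3, $\Psi=\nabla\mathcal U$ at every draw with probability tending to one. Independence of the draws then gives

$$\frac1m\sum_j\nabla\mathcal U(\vartheta_j)=O_P\big(\sqrt{n/m}\big)=O_P(t^{3/4}).$$

Also, uniformly in $j$,

$$\sum_{i=1}^t\big(\nabla U_i(\vartheta_j)-\nabla U_i(\theta)\big)=O_P(tr)=O_P(t^{4/5}).$$

Finally, $t^{-1}\sum_{i=1}^t\nabla U_i(\theta)=P^\lambda\nabla U(\theta;\cdot)+O_P(t^{-1/2})$. Combining these three estimates,

$$-\frac1{tm}\sum_{j=1}^m\Big(\nabla U_0(\vartheta_j)+\sum_{i=t+1}^n\nabla U_i(\vartheta_j)\Big)=P^\lambda\nabla U(\theta;\cdot)+O_P(t^{-1/5}).$$

The left side uses only the simulated observations and the sampler's output. It is therefore a function of the state at time $t$, the seed, and independent randomness. Apply the construction to each of $\theta_1,\dots,\theta_k$, starting from the same state, and take coordinate $i_l$ from the $l$th result. This gives $\hat\mu_t-\mu=O_P(t^{-1/5})$, contradicting (E.1). ∎

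Corollary 4.1 follows from this theorem and part 3 of Theorem 3.1.

## F Non-Gaussian Posteriors

**Proof of Theorem 5.1.** Use the summary of Section 3.2 with Taylor order $k$ and rounding to multiples of $8^{-j}$. Draw a single $\tau$ as in Section 2.1, and store $y_1,\dots,y_\tau$ with their expansion points. This uses bounded memory, and $\mathbb E\tau<\varepsilon$.

Let $D$ be the closed ball of radius $n^{-a}$ about $c(n)$. For $0\le l<n$, put $T_l=\sum_{l<t\le n}(U_t-\widehat U_t)$. We have $1/4-a(k-1)\le-3$. The argument of Lemma C.1 therefore bounds both the gradient and the Hessian of $T_l$ on $D$ by

$$\delta_l=M(l+1)^{-2},$$

where $M\ge1$ is a known function of $\Lambda,d,k,a$. Almost surely $M$ is bounded in $n$. Take $n$ large enough that $2Mn^{-a}\le1$, $n\ge2/q$, and $\pi_n(D)\ge1-n^{-4}$. Take $m\le n$.

The density $\pi^{(l)}\propto\mathbb I_D\,\pi_ne^{T_l}$ is determined by the summary and the first $l$ stored observations. Let $\mu_l\in D$ be its mean and $w_l$ the trace of its covariance. The oscillation of $T_l$ on $D$ is at most $1$. Hence $\pi^{(l)}\le2e\,\pi_n$ and $w_l\le2e\,v_n$.

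Put $T=T_l-T_l(\mu_l)$. On $D$ we have

$$|T|\le1\wedge\delta_l\|\theta-\mu_l\|,\qquad\big|T-\nabla T(\mu_l)^\top(\theta-\mu_l)\big|\le\delta_l\|\theta-\mu_l\|^2 .$$

Using $e^{-T}\le1-T+T^2$ gives $\mathbb E_{\pi^{(l)}}e^{-T}\le\exp(2M\delta_lw_l)$. Moreover, on $D$,

$$\pi_n=\pi_n(D)\,\frac{\pi^{(l)}e^{-T}}{\mathbb E_{\pi^{(l)}}e^{-T}} .$$

It follows that $\pi_n^{\otimes m}\ge f_l$, where

$$f_l=(1-n^{-3})\,(\pi^{(l)})^{\otimes m}\exp\bigg(-\delta_l\Big[\Big\|\sum_j(\theta_j-\mu_l)\Big\|+\sum_j\|\theta_j-\mu_l\|^2+2Mmw_l\Big]\bigg).$$

If $mv_n\le c$ for a sufficiently small stream-dependent $c>0$, then for every $l<n$,

$$\int f_l\ge1-n^{-3}-\delta_l\big(\sqrt{mw_l}+3Mmw_l\big)\ge1-\frac q{(l+1)^2}=\mathbb P(\tau\le l).$$

Set $f_n=\pi_n^{\otimes m}$, which is available when $\tau\ge n$.

For $l=0,\dots,n$ in turn, let $\nu_l$ be the scalar multiple of $(f_l-\sum_{i<l}\nu_i)_+$ that has mass $\mathbb P(\tau\wedge n=l)$. The mass bounds show that the multiplier is at most $1$. By induction, $\sum_{i\le l}\nu_i\le\pi_n^{\otimes m}$. At $l=n$ both sides have mass one, so they are equal almost everywhere.

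Each $\nu_l$ is determined by the summary and the first $l$ stored observations. The sampler draws from $\nu_l/\int\nu_l$ with $l=\tau\wedge n$, and declines if this is undefined. Its output has density $\sum_l\nu_l=\pi_n^{\otimes m}$. Finally, decrease $c$ so that $1\le m\le cn$ forces $m\le n$ and $n$ to be as large as required above. ∎

## G Applications

Any Gaussian prior may be used in the following examples.

**Logistic regression.** Here $y=(x,z)$ with $z\in\{0,1\}$, and $U(\theta;y)=\log(1+e^{\theta^\top x})-z\theta^\top x$. Condition (6) holds with $\overline U=C(1+\|x\|)^5$. Suppose $\mathbb E\|x\|^{20}<\infty$, $\mathbb Exx^\top\succ0$, and $0<P_0(z=1\mid x)<1$ almost surely. The risk is then coercive with positive definite Hessian, so $P_0$ is regular even if the link is misspecified. All four parts of Theorem 3.1 apply.

If $x$ has a Lebesgue density, the model is not an exponential family on any ball. A linear relation among the functions $\log(1+e^{\theta_l^\top x})$ would extend to all $x$ by analyticity. On a line $x=sv$ where the numbers $|\theta_l^\top v|$ are distinct and nonzero, the complex singularity nearest the origin cannot cancel. Thus Corollary 4.1 applies.

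**Cauchy location.** Here $U(\theta;y)=\log(1+(y-\theta)^2)$ up to a constant, and $\overline U$ can be taken constant. Every $P_\theta$ is regular. For (R3), use the uniform strong law on compact sets, together with the facts that $U\ge0$ and that $U\to\infty$ as $|\theta|\to\infty$, uniformly over $|y|\le1$. The singularities at $y=\theta\pm i$ show that the family is not exponential. Parts 1–3 of Theorem 3.1 and Corollary 4.1 therefore apply, although the minimal sufficient statistic is the entire ordered sample.

**An overfitted mixture.** Fit $\frac12\mathrm{Normal}(\theta,1)+\frac12\mathrm{Normal}(-\theta,1)$ to standard normal data. Then $U(\theta;y)-U(0;y)=\theta^2/2-\log\cosh(\theta y)$, and the derivative bounds hold at every order with polynomial $\overline U$. Writing $M_i$ for the sample moments, near zero we have

$$\frac1n\sum_{t=1}^n\big(U_t(\theta)-U_t(0)\big)=\frac{1-M_2}2\theta^2+\frac{M_4}{12}\theta^4+O(\theta^6).$$

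Outside any fixed neighbourhood of zero, this average is eventually bounded below by a positive constant. By the law of the iterated logarithm, the posterior mass outside $|\theta|\le n^{-1/5}/2$ is almost surely at most $\exp(-c'n^{1/5})$ for large $n$.

The moment estimator $\sqrt{(M_2-1)_+}$, computed with rounding on the previous epoch, is $o(n^{-1/5})$ almost surely. Theorem 5.1 therefore applies with $a=1/5$. On the scale $n^{-1/4}$ the quartic term persists, so the posterior is not asymptotically Gaussian. Since $v_n=O_P(n^{-1/2})$, bounded memory supports order $\sqrt n$ exact independent draws, with probability arbitrarily close to one over the data.
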